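# Approximating Security Games with Costly Resources up to the Set Cover Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender buys resources of several types and then assigns them to schedules at random. Each target must be defended with a prescribed probability, and the purchase should be as cheap as possible. For $n$ targets and an explicitly listed set $\mathcal S$ of schedules, Bhattacharya, Conitzer and Munagala gave an $O(\log n+\log|\mathcal S|)$ approximation and announced an $O(\log n)$ approximation. We give a deterministic polynomial-time algorithm with ratio $\ln n+2\ln\ln n+O(1)$. We also give a Las Vegas algorithm, running in expected polynomial time, with ratio $\ln k+2\ln\ln k+O(1)$. Here $k\le n$ is the largest number of targets whose requirements one resource can meet alone. Both algorithms meet every requirement exactly. Their leading constants are optimal unless $\mathrm{P}=\mathrm{NP}$ and $\mathrm{ZPP}=\mathrm{NP}$, respectively.

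## 1 Introduction

In a Stackelberg security game, a defender commits to a random assignment of resources to schedules, and an attacker who knows its distribution selects a target. Each schedule protects a set of targets, as when an air marshal's tour protects several flights. Kiekintveld *et al.* [8] formulated a general model of such games, and Korzhyk *et al.* [9] studied its complexity. Both works take the defender's resources as given.

Bhattacharya, Conitzer and Munagala [1] made the resources part of the decision. The defender pays once for a collection of resources and may then randomize their use from day to day. Every target has a threshold, and it must be defended with at least that probability. The goal is a cheapest collection for which this is possible. The problem contains Set Cover.

The main result of [1] is an $O(\log n+\log|\mathcal S|)$ approximation, for $n$ targets and $|\mathcal S|$ schedules. A remark there announces an $O(\log n)$ approximation and omits the details. We know of no later improvement. Neither bound determines the constant in front of the logarithm, and neither improves when each resource is useful to only a few targets.

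Sharp bounds of both kinds are known for covering integer programs. For programs normalized to have entries in $[0,1]$, right-hand sides $1$ and maximum column sum $D$, Chen, Harris and Srinivasan [4] obtain the ratio $\ln D+O(\ln\ln D)$, and Chekuri and Quanrud [3] obtain $\ln D+\ln\ln D+O(1)$. These results do not settle our problem, because rounding the purchase does not produce a joint assignment. A target with threshold $1$ must be defended every day, while the same resources must move among many schedules to serve the other targets. Buying separately for these two tasks, as in [1], pays a logarithmic factor twice.

**Our Results and Techniques.** Let $k$ be the largest number of targets whose thresholds a single resource can meet. Let $\Delta$ be the size of the largest usable schedule, and let $\Theta$ be the set of resource types. Then $\Delta\le k\le n$. We prove the following guarantees, for arbitrary thresholds and nonnegative costs.

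| | Approximation ratio | Algorithm |
|---|---|---|
| Theorem 1 | $\ln n+2\ln\ln n+O(1)$ | deterministic, polynomial time |
| Theorem 2 | $\ln k+2\ln\ln k+O(1)$ | Las Vegas, expected polynomial time |
| Theorem 3 | $\ln \Delta+2\ln\ln \Delta+O(1)$ | Las Vegas, expected time $2^{\lvert\Theta\rvert}$ times a polynomial |

Each algorithm outputs a fixed purchase and a uniform distribution over a polynomially long list of assignments. The output is always feasible and always satisfies the stated ratio. Together with known hardness results for Set Cover, Theorem 2 shows that the best ratio achievable in expected polynomial time is $\ln k\pm O(\ln\ln k)$, unless $\mathrm{ZPP}=\mathrm{NP}$.

Section 3.1 gives a compact LP relaxation. As in [1], we then divide the targets into big and small ones. Our dividing line is close to $1$, however, and one purchase serves both classes (Section 3.2).

The deterministic algorithm (Section 3.3) buys resources greedily, in the spirit of Dobson [6]. It then applies the method of conditional expectations [12] to a product estimator, which forces every big target to be defended in every assignment. The assignments are combined by Blackwell's approachability argument [2]; Young [15] uses a related scheme for covering problems.

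That estimator takes a union bound over all big targets, so it cannot give a ratio in terms of $k$. Section 3.4 uses randomized rounding with alteration [13, 3] for the purchase and a different method for the assignments. We draw one random assignment and repair the big targets that it misses. We then move the resources one at a time, by Metropolis steps [11] that preserve the set of missed big targets. The process is stationary from its first step, so we need no mixing bound and no local lemma. Obtaining an equilibrium sample by planting it is a known idea in the study of random constraint satisfaction (see, e.g., [10]).

## 2 Notations and Preliminaries

We follow the notation of [1]. The input lists the targets $\mathcal T$, the schedules $\mathcal S$ and the types $\Theta$. Let $n=|\mathcal T|$. Schedule $s$ defends the set $T(s)\subseteq\mathcal T$, and target $t$ has a rational threshold $q_t\in[0,1]$. Resources of type $\theta$ are available in any number, at a rational cost $c(\theta)\ge0$ each.

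An *assignment* gives each purchased resource $r$, of type $\theta_r$, one *option*. An option is either a schedule in a given set $S(\theta_r)\subseteq\mathcal S$ or the idle option $\bot$, where $T(\bot)=\emptyset$. The assignment *misses* the targets that lie in none of the chosen schedules. A solution consists of a purchase and a distribution over its assignments that defends each $t$ with probability at least $q_t$. Let $\mathrm{OPT}$ be the least cost of a solution.

Type $\theta$ *reaches* $t$ if $t\in T(s)$ for some $s\in S(\theta)$. We assume that every target is reached by some type, and write $c_t$ for the least cost of such a type. A *guard* for $t$ is a resource of cost $c_t$ that stays permanently on a schedule containing $t$. We delete the targets with $q_t=0$, guard and delete the targets with $c_t=0$, and delete the types that reach no remaining target. Thus all thresholds and costs are positive.

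**Definition 1.** *The* capacity $k$ *is the largest size of a set $A\subseteq\mathcal T$ such that one resource, with a suitable distribution over its schedules, defends every $t\in A$ with probability at least $q_t$. The* schedule size $\Delta$ *is the maximum of $|T(s)|$ over $s\in\bigcup_\theta S(\theta)$.*

A resource that stays on one schedule meets the thresholds of all its targets, so $\Delta\le k$. Our algorithms do not need to know $k$. In approximation ratios, a value of $n$, $k$ or $\Delta$ below $3$ is to be read as $3$, and $O(1)$ denotes an absolute constant.

Consider an instance with one type and all thresholds equal to $1$. It is an instance of Set Cover, and $k=\Delta$ is the maximum set size. We quote two hardness results.

- For every fixed $\varepsilon>0$, approximating Set Cover within $(1-\varepsilon)\ln n$ is NP-hard (Dinur and Steurer [5]).
- There is a constant $C_0$ such that, for every sufficiently large constant $B$, approximating Set Cover with sets of size at most $B$ within $\ln B-C_0\ln\ln B$ is NP-hard (Trevisan [14]).

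Hence all three of our ratios are optimal up to lower-order terms, under the complexity assumptions stated above.

Set Cover also embeds in a second way. Make each set a unit-cost type whose schedules are the singletons of its elements, and put $q_t=1/n$. A purchase is feasible exactly when its types form a cover, and here $\Delta=1$. So $\Delta$ cannot replace $k$ in Theorem 2 unless $\mathrm{ZPP}=\mathrm{NP}$.

We will use the inequality $1-e^{-z}\ge\frac12\min(1,z)$ for $z\ge 0$. We will also use Hoeffding's inequality [7]: the average of $L$ independent, identically distributed $[0,1]$-valued variables falls at least $\delta$ below its mean with probability at most $e^{-2L\delta^2}$.

## 3 Approximation Algorithms

### 3.1 A Linear Programming Relaxation

Consider the following program. One auxiliary variable for each minimum turns it into an LP of polynomial size.

$$
\begin{aligned}
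\min\ \ &\sum_{\theta}c(\theta)\,x_\theta\\
\text{s.t.}\ \ &\sum_{\theta}\min\Big\{x_\theta,\ \frac1{q_t}\sum_{s\in S(\theta):\,t\in T(s)}w_{\theta s}\Big\}\ge1 &&\forall t\in\mathcal T,\\
&\sum_{s\in S(\theta)}w_{\theta s}=x_\theta\le n &&\forall\theta\in\Theta,\\
&w\ge0.
\end{aligned}\tag{1}
$$

Let $\mathrm{LP}$ denote its optimal value.

**Lemma 1.** $\mathrm{LP}\le\mathrm{OPT}$.

*Proof.* Take an optimal solution in which no resource is ever idle. Let $x_\theta$ be its number of resources of type $\theta$, and let $w_{\theta s}$ be the expected number of these assigned to $s$. Since $n$ resources of one type can permanently defend everything that the type reaches, $x_\theta\le n$.

Fix a target $t$. If the minimum equals $x_\theta$ for some purchased type, that term is at least $1$. Otherwise every minimum equals its second argument. The left-hand side is then the expected number of resources defending $t$, divided by $q_t$, and this is at least $1$. □

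Fix an optimal solution $(x,w)$ of (1). Until further notice, $\theta$ ranges over the types with $x_\theta>0$. Define

$$
p_\theta(s)=\frac{w_{\theta s}}{x_\theta},\qquad 
\phi_\theta(t)=\sum_{s\in S(\theta):\,t\in T(s)}p_\theta(s),\qquad 
a_\theta(t)=\min\Big\{1,\frac{\phi_\theta(t)}{q_t}\Big\}.
$$

The covering constraint says that $\sum_\theta x_\theta a_\theta(t)\ge1$. If $a_\theta(t)>0$, then $\theta$ reaches $t$. Therefore

$$
c_t\ \le\ \sum_\theta c(\theta)\,x_\theta\, a_\theta(t)\ \le\ \mathrm{LP}.\tag{2}
$$

**Lemma 2.** *Let $\gamma(k)=k(5+4\lfloor\log_2k\rfloor)$. Then $\sum_t c_t\le\gamma(k)\,\mathrm{LP}$.*

*Proof.* By (2), it suffices to show that $\sum_t a_\theta(t)\le\gamma(k)$ for each $\theta$.

Type $\theta$ reaches at most $k$ targets with $q_t\le1/(k+1)$. Otherwise one resource could meet $k+1$ thresholds by dividing its time equally. These targets contribute at most $k$ to the sum.

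Every target with $q_t>1/(k+1)$ lies in a class $\{t: 2^{-j-1}<q_t\le2^{-j}\}$ with $0\le j\le\lfloor\log_2k\rfloor$. Fix $j$, and draw $2^j$ schedules independently from $p_\theta$. A resource that chooses uniformly among these draws meets the threshold of every target of the class that they contain. So they always contain at most $k$ targets of the class. On the other hand, they contain a given target $t$ of the class with probability at least

$$
1-e^{-2^j\phi_\theta(t)}\ \ge\ \tfrac12\min\{1,2^j\phi_\theta(t)\}\ \ge\ a_\theta(t)/4 .
$$

Hence each class contributes at most $4k$. □

### 3.2 Big and Small Threshold Requirements

Let $\alpha\ge10$ be an integer to be chosen later, and put $\rho=1/\alpha$. Define

$$
\mathcal T_{big}=\{t:q_t>1-3\rho\},\qquad \mathcal T_{small}=\mathcal T\setminus\mathcal T_{big},\qquad \bar q_t=q_t+\rho/n\quad(t\in\mathcal T_{small}).
$$

We will defend the big targets in every assignment. For the small targets we aim at $\bar q_t$. The slack lets us use a short list of assignments even when $q_t$ is exponentially small.

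Let $\pi_\theta$ be the following distribution over options.

- With probability $1-2\rho$, draw a schedule from $p_\theta$.
- With probability $\rho$, choose $\bot$.
- With probability $\rho$, pick a uniformly random target and choose a fixed schedule of $S(\theta)$ containing it. If there is none, choose $\bot$.

Let $f_\theta(t)$ be the probability that a draw from $\pi_\theta$ defends $t$. Put $b_\theta(t)=(1-5\rho)\,a_\theta(t)$, so that

$$
0\le b_\theta(t)\le1-5\rho,\qquad\sum_\theta x_\theta b_\theta(t)\ge1-5\rho.\tag{3}
$$

For a resource $r$, we abbreviate $\pi_{\theta_r},f_{\theta_r},b_{\theta_r}$ to $\pi_r,f_r,b_r$. For a set $R$ of resources, define

$$
u_R(t)=\prod_{r\in R}(1-b_r(t)),\qquad P_R(t)=1-\prod_{r\in R}(1-f_r(t)).
$$

Thus $P_R(t)$ is the probability that independent draws defend $t$. The next lemma shows that the *residual* $u_R(t)$ measures progress on both classes of targets.

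**Lemma 3.**

1. *If $t$ is big, then $f_\theta(t)\ge b_\theta(t)$ for all $\theta$.*
2. *If $t$ is small and $u_R(t)\le\rho$, then $(1-\rho)P_R(t)\ge\bar q_t$.*

*Proof.* For big $t$, we have $f_\theta(t)\ge(1-2\rho)q_ta_\theta(t)\ge(1-2\rho)(1-3\rho)a_\theta(t)\ge b_\theta(t)$.

Let $t$ be small, and put $g=\bar q_t/(1-\rho)$. Since $\bar q_t\le1-2\rho$, we have $0<g\le1-\rho$. Hence there is a $\lambda\ge1$ with $(1-g)^\lambda=\rho$. The function $\psi(z)=1-(1-z)^\lambda$ is increasing and concave on $[0,1]$, with $\psi(0)=0$ and $\psi(g)=1-\rho$.

If $a_\theta(t)>0$, then $\theta$ reaches $t$, and

$$
f_\theta(t)\ge(1-2\rho)q_ta_\theta(t)+\rho/n\ \ge\ (1-2\rho)a_\theta(t)\bar q_t\ \ge\ (1-3\rho)a_\theta(t)\,g.
$$

By concavity, $\psi(f_\theta(t))\ge(1-3\rho)(1-\rho)a_\theta(t)\ge b_\theta(t)$. This inequality is trivial if $a_\theta(t)=0$. Taking the product over $R$ gives

$$
(1-P_R(t))^\lambda\le u_R(t)\le\rho=(1-g)^\lambda .
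$$

Thus $P_R(t)\ge g$. □

### 3.3 A Deterministic Algorithm

Set $\alpha=\max\{10,\lceil\ln n\rceil\}$. Figure 1 gives the algorithm. Its assignments are supplied by Lemma 5 below.

> 1. Solve (1), and set $R\leftarrow\emptyset$.
> 2. While $\sum_tu_R(t)>\rho^2$, add to $R$ a resource of a type maximizing $\sum_tu_R(t)b_\theta(t)/c(\theta)$.
> 3. Set $d_t\leftarrow0$ for all small $t$, and $L\leftarrow\alpha^2n^3$.
> 4. Repeat $L$ times:
>    - Apply Lemma 5 with $y_t=\max\{d_t,0\}$. Let $\chi_t\in\{0,1\}$ indicate whether the resulting assignment defends $t$.
>    - Set $d_t\leftarrow d_t+\bar q_t-\chi_t$ for all small $t$.
> 5. Return $R$ and the uniform distribution over the $L$ assignments.

**Fig. 1.** The deterministic algorithm.

**Lemma 4.** *The resources bought in Step 2, apart from the last one, cost at most $(1+10\rho)(\ln n+2\ln\alpha)\,\mathrm{LP}$ in total.*

*Proof.* Let $\Phi=\sum_tu_R(t)$. Buying a resource of type $\theta$ decreases $\Phi$ by $\sum_tu_R(t)b_\theta(t)$. By (3), the sum of these decreases weighted by $x_\theta$ is at least $(1-5\rho)\Phi$. Also $\sum_\theta x_\theta c(\theta)=\mathrm{LP}$. So the chosen type decreases $\Phi$ by at least $(1-5\rho)\Phi\,c(\theta)/\mathrm{LP}$.

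After spending $z$, we therefore have $\Phi\le n\,e^{-(1-5\rho)z/\mathrm{LP}}$. Before the last purchase $\Phi>\rho^2$. The claim follows from $1/(1-5\rho)\le1+10\rho$. □

**Lemma 5.** *Suppose that $\sum_tu_R(t)\le\rho^2$. Given rational weights $y_t\ge0$ on the small targets, we can find, in deterministic polynomial time, an assignment of $R$ that defends every big target and whose indicators $\chi_t$ satisfy $\sum_ty_t\chi_t\ge\sum_ty_t\bar q_t$.*

*Proof.* Draw options $\sigma_r\sim\pi_r$ independently. Let $W$ be the number of big targets that they miss. Let $W_r$ be the number missed when resource $r$ is ignored. Lemma 3(1) and (3) give

$$
\mathbb E[W]\le\rho^2,\qquad \mathbb E[W_r]\le\sum_{t\in\mathcal T_{big}}\frac{u_R(t)}{1-b_r(t)}\le\frac{\rho}{5}.
$$

Fix a small target $t$, and let $Y_t$ indicate that it is defended. We have both $Y_tW\le W$ and $Y_tW\le\sum_r\mathbf 1[t\in T(\sigma_r)]\,W_r$. Since $W_r$ is independent of $\sigma_r$, and $\rho^2\le\rho/5$,

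$$
\mathbb E[Y_tW]\le\frac\rho5\min\Big\{1,\sum_rf_r(t)\Big\}\le\frac{2\rho}5P_R(t).
$$

By Lemma 3(2), $\mathbb E[Y_t(1-W)]\ge(1-\rho)P_R(t)\ge\bar q_t$.

Suppose that $y\ne0$, and consider the estimator

$$
Z=(1-W)\sum_ty_tY_t,\qquad\text{for which}\qquad \mathbb E[Z]\ge\sum_ty_t\bar q_t>0 .
$$

Write $M_t=\prod_r\mathbf 1[t\notin T(\sigma_r)]$. Then $Y_t=1-M_t$ and $W=\sum_{t\in\mathcal T_{big}}M_t$. So $Z$ is a linear combination of $O(n^2)$ terms, each a product of functions of the individual $\sigma_r$. Its conditional expectations can thus be computed exactly in polynomial time.

Fixing the options one at a time, we obtain an outcome with $Z\ge\mathbb E[Z]>0$. Since $W$ is a nonnegative integer, $Z>0$ forces $W=0$. Then $Z=\sum_t y_t\chi_t$, as required. If $y=0$, apply the same procedure to $Z=1-W$. □

**Theorem 1.** *There is a deterministic polynomial-time algorithm with approximation ratio $\ln n+2\ln\ln n+O(1)$.*

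*Proof.* We first check that Figure 1 returns a feasible solution. Every assignment defends all big targets. In an iteration of Step 4, Lemma 5 gives $\langle d^+,\bar q-\chi\rangle\le0$, where $d^+$ is the coordinatewise positive part of $d$. Hence

$$
\|(d+\bar q-\chi)^+\|_2^2\le\|d^++\bar q-\chi\|_2^2\le\|d^+\|_2^2+n.
$$

At the end, $d_t\le\sqrt{Ln}=L\rho/n$. So each small target $t$ is defended in $L\bar q_t-d_t\ge Lq_t$ of the assignments.

It remains to control the last purchase and the number of iterations. We try each type cost $C$ as a guess for the largest cost in an optimal solution, and return the cheapest result. For each guess we proceed as follows.

1. Delete the types of cost greater than $C$. Skip this guess if some target is no longer reached.
2. Guard and delete the targets with $c_t\le C/n$. This costs at most $C$.
3. Delete the types of cost at most $C/n$, which reach no remaining target.
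4. Run Figure 1 on what remains, keeping the original value of $n$. The preceding lemmas use only $n\ge|\mathcal T|$.

The remaining costs lie in $(C/n,C]$. Guarding every remaining target is feasible, so $\mathrm{LP}\le nC$. By Lemma 4, Step 2 of Figure 1 makes $O(n^2\alpha)$ purchases, and the running time is polynomial.

For the correct guess, $C\le\mathrm{OPT}$ and $\mathrm{LP}\le\mathrm{OPT}$. The total cost is then at most

$$
\big((1+10/\alpha)(\ln n+2\ln\alpha)+2\big)\,\mathrm{OPT}=(\ln n+2\ln\ln n+O(1))\,\mathrm{OPT}.\qquad\square
$$

### 3.4 A Ratio That Depends Only on the Capacity

We first describe how to generate assignments for a fixed set of resources $R=\{1,\dots,N\}$. Draw a *home* option $h_r\sim\pi_r$ for each resource, independently. Let $F$ be the set of big targets missed by $h=(h_1,\dots,h_N)$. An option $s$ is *forbidden* if $T(s)\cap F\ne\emptyset$, and *allowed* otherwise. In particular, $\bot$ is allowed. Let $\beta_r$ be the total probability of the forbidden options under $\pi_r$.

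Given a vector $v$ of options, call $r$ *pinned* if $T(v_r)$ contains a big target that lies in no $T(v_j)$ with $j\neq r$. Otherwise call $r$ *free*. Figure 2 defines a *sweep*. We say that $r$ is pinned or free in a sweep according to its status just before its own step.

> 1. Set $v\leftarrow h$.
> 2. For $r=1,\dots,N$:
>    - Draw a fresh proposal $\tau_r\sim\pi_r$.
>    - If $r$ is free and $\tau_r$ is allowed, set $v_r\leftarrow\tau_r$.

**Fig. 2.** One sweep. All sweeps start from the same $h$.

**Lemma 6.** *Fix $R$.*

1. *Throughout a sweep, the set of big targets missed by $v$ equals $F$.*
2. *Over the randomness of both $h$ and the proposals, $v$ has the distribution $\prod_r\pi_r$ before every step.*

*Proof.* Both statements hold initially. Assume that they hold before step $r$. Let $U$ be the set of big targets missed by $(v_j)_{j\ne r}$, and let $Q$ be the set of options $s$ with $T(s)\cap U=\emptyset$.

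Resource $r$ is free exactly when $v_r\in Q$. In that case $U=F$, so $\tau_r$ is allowed exactly when $\tau_r\in Q$. Thus the step replaces $v_r$ by $\tau_r$ exactly when both lie in $Q$. The missed set is then still $U=F$, which proves the first statement.

Now condition on $(v_j)_{j\ne r}$, which determines $Q$. The options $v_r$ and $\tau_r$ are independent draws from $\pi_r$. Exchanging them on the symmetric event that both lie in $Q$ preserves their joint distribution. This proves the second statement. □

**Corollary 1.** *Let $\varepsilon_r=\sum_{t\in\mathcal T_{big}}f_r(t)\,u_{R\setminus\{r\}}(t)$. Over the randomness of $h$ and the proposals, $\Pr[r\text{ is pinned}]\le\varepsilon_r$ and $\mathbb E[\beta_r]\le\varepsilon_r$.*

*Proof.* By Lemma 6 and a union bound, $r$ is pinned with probability at most $\sum_{t\in\mathcal T_{big}}f_r(t)\prod_{j\ne r}(1-f_j(t))$. By Lemma 3(1), this is at most $\varepsilon_r$. For the second bound, note that $\beta_r\le\sum_{t\in F}f_r(t)$, and that $\Pr[t\in F]\le u_R(t)\le u_{R\setminus\{r\}}(t)$ for each big $t$. □

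A sweep never visits a forbidden schedule, although a small target may depend on such schedules. We make these visits during idle time. For each proposal $\tau_r$, define an *intention* $\sigma_r$. If $\beta_r>\rho$, put $\sigma_r=\tau_r$. Otherwise use the following rule.

- If $\tau_r$ is an allowed schedule, put $\sigma_r=\tau_r$.
- If $\tau_r$ is forbidden, put $\sigma_r=\bot$.
- If $\tau_r=\bot$, use fresh randomness to let $\sigma_r$ be each forbidden schedule $s$ with probability $\pi_r(s)/\pi_r(\bot)$, and $\bot$ with the remaining probability.

The last case is well defined because $\beta_r\le\rho\le\pi_r(\bot)$. Given $h$, the pairs $(\tau_r,\sigma_r)$ are independent across resources, and each $\sigma_r$ has the distribution $\pi_r$.

Some resources will receive a *twin*, which is an additional resource of the same type. Twins take no part in the sweep. When a sweep ends in $v$, it *produces* the following assignment. Resource $r$ takes $v_r$ if $v_r\ne\bot$, and takes $\sigma_r$ otherwise. Its twin, if it has one, takes $\sigma_r$.

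Let $\kappa_r$ be the probability that $r$ is pinned in a sweep, conditioned on $R$ and $h$.

**Lemma 7.** *Fix $R$, $h$ and the twins.*

1. *The assignment produced by a sweep always defends every big target outside $F$.*
2. *Suppose that every resource without a twin has $\beta_r\le\rho$ and $\kappa_r\le\rho$. Then the assignment defends each target $t$ with probability at least $(1-\rho)P_R(t)$.*

*Proof.* Every schedule in $v$ is occupied, so the first claim follows from Lemma 6(1).

Call $r$ *available* if it has a twin or is free in the sweep. We claim that if $r$ is available and $\sigma_r\ne\bot$, then $\sigma_r$ is occupied. This is clear if $r$ has a twin. Otherwise $r$ is free and $\beta_r\le\rho$. If $\sigma_r$ is allowed, then $\tau_r=\sigma_r$ and the sweep sets $v_r=\sigma_r$. If $\sigma_r$ is forbidden, then $\tau_r=\bot$, the sweep sets $v_r=\bot$, and $r$ takes $\sigma_r$. This proves the claim.

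Let $D_r$ be the event that no available $j\le r$ has $t\in T(\sigma_j)$. Both $D_{r-1}$ and the availability of $r$ are determined by the pairs $(\tau_j,\sigma_j)$ with $j<r$. They are therefore jointly independent of $\sigma_r$. Since $r$ is unavailable with probability at most $\rho$,

$$
\begin{aligned}
\Pr[D_r]&=\Pr[D_{r-1}]-f_r(t)\Pr[D_{r-1}\text{ and }r\text{ is available}]\\
&\le\Pr[D_{r-1}]-f_r(t)\,(\Pr[D_{r-1}]-\rho).
\end{aligned}
$$

Equivalently, $\Pr[D_r]-\rho\le(1-f_r(t))(\Pr[D_{r-1}]-\rho)$. Starting from $\Pr[D_0]=1$, we get

$$
\Pr[D_N]\le\rho+(1-\rho)(1-P_R(t))=1-(1-\rho)P_R(t).
$$

By the claim, $t$ is defended whenever $D_N$ fails. □

We now choose the parameters. Let $K\ge3$ be the least integer with $\Delta\le K$ and $\sum_tc_t\le\gamma(K)\,\mathrm{LP}$. It is computable in polynomial time, and $K\le\max\{k,3\}$ by Lemma 2. Choose an integer $\alpha$ with

$$
\ln K+2\ln\ln K+12\ \le\ \alpha\ \le\ \ln K+2\ln\ln K+14 .\tag{4}
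$$

Then $e^{\alpha-6}\ge400K\ln^2K$, while $\alpha\le17\ln K$ and $\gamma(K)\le11K\ln K$. Consequently

$$
K\,e^{6-\alpha}\le\rho^2,\qquad \alpha\,\gamma(K)\,e^{5-\alpha}\le1.\tag{5}
$$

The algorithm appears in Figure 3. It uses $L=2\alpha^3n^3|\Theta|$.

> 1. For each type $\theta$, create $\alpha n$ candidates, and buy each independently with probability $x_\theta/n$. Let $R$ be the set bought.
> 2. Draw the home options $h$.
> 3. Run $L$ test sweeps. Buy a twin for $r$ if $\beta_r>\rho$, or if $r$ is pinned in more than $\rho L/2$ of the tests.
> 4. Run $L$ fresh sweeps, and record the assignments that they produce.
> 5. Buy a guard for every target $t$ that is defended in fewer than $q_tL$ of these assignments.
> 6. Return all purchased resources and the uniform distribution over the $L$ assignments, with the guards added to each.

**Fig. 3.** The randomized algorithm.

**Lemma 8.** *Figure 3 always returns a feasible solution. Its expected cost is at most $(\alpha+6)\,\mathrm{LP}$.*

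*Proof.* Step 5 ensures feasibility. The expected cost of $R$ is $\alpha\,\mathrm{LP}$. By independence and (3),

$$
\mathbb E[u_R(t)]=\prod_\theta\Big(1-\frac{x_\theta b_\theta(t)}n\Big)^{\alpha n}\le e^{-\alpha(1-5\rho)}=e^{5-\alpha}.\tag{6}
$$

Omitting one candidate $r$ changes the exponent in this estimate by at most $1$. Hence

$$
\mathbb E[u_{R\setminus\{r\}}(t)\mid r\in R]\le e^{6-\alpha}.\tag{7}
$$

*Twins.* We have $\sum_tf_r(t)\le\Delta\le K$. So (5) and (7) give $\mathbb E[\varepsilon_r\mid r\in R]\le\rho^2$. Condition on $r\in R$, and apply Corollary 1 and Markov's inequality. The event $\beta_r>\rho$ has probability at most $\rho$. The expected number of tests in which $r$ is pinned is at most $\rho^2L$, so this number exceeds $\rho L/2$ with probability at most $2\rho$. The expected cost of the twins is thus at most $3\rho\cdot\alpha\,\mathrm{LP}=3\,\mathrm{LP}$.

*Guards.* A big target needs a guard only if it lies in $F$. By Lemma 3(1) and (6), this has probability at most $e^{5-\alpha}$. A small target $t$ needs a guard only if one of the following events occurs.

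- (a) $u_R(t)>\rho$. By (6), this has probability at most $\alpha e^{5-\alpha}$.
- (b) Some resource with $\kappa_r>\rho$ has no twin. Given $R$ and $h$, the tests are independent. Since $N\le\alpha n|\Theta|$, Hoeffding's inequality bounds the probability by $Ne^{-L\rho^2/2}\le2N\alpha^2/L\le1/n$.
- (c) Neither (a) nor (b) occurs, but $t$ is defended in fewer than $q_tL$ assignments. Condition on any outcome of Steps 1–3 that avoids (a) and (b). By Lemmas 7 and 3(2), each sweep of Step 4 independently defends $t$ with probability at least $q_t+\rho/n$. So this event has probability at most $e^{-2L\rho^2/n^2}\le1/n$.

The expected cost of the guards is therefore at most $(\alpha e^{5-\alpha}+2/n)\sum_tc_t$. We have $\sum_tc_t\le\gamma(K)\,\mathrm{LP}$ by the choice of $K$, and $\sum_tc_t\le n\,\mathrm{LP}$ by (2). By (5), the guards cost at most $3\,\mathrm{LP}$ in expectation. □

**Theorem 2.** *There is a Las Vegas algorithm, running in expected polynomial time, that always returns a feasible solution of cost at most $(\ln k+2\ln\ln k+O(1))\,\mathrm{OPT}$.*

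*Proof.* Repeat Figure 3 until the cost is at most $(\alpha+7)\,\mathrm{LP}$. By Lemma 8 and Markov's inequality, each run succeeds with probability at least $1/(\alpha+7)$. Each run takes expected polynomial time. The ratio follows from Lemma 1, (4) and $K\le\max\{k,3\}$. □

**Remark.** The algorithm's coins are tossed before it returns. The defender receives one fixed set of resources, as the model of [1] requires.

### 3.5 Few Resource Types

In Section 3.4, the capacity was needed only to pay for targets left unserved by the random purchase. With few types, we can make that purchase deterministically.

**Theorem 3.** *There is a Las Vegas algorithm that always returns a feasible solution of cost at most $(\ln\Delta+2\ln\ln\Delta+O(1))\,\mathrm{OPT}$. Its expected running time is $2^{|\Theta|}$ times a polynomial in the input size.*

*Proof.* Try every set $\Theta'\subseteq\Theta$ of types that together reach all targets, and return the cheapest result. For each set, restrict the instance to $\Theta'$ and add the constraints $x_\theta\ge1$ to (1). When $\Theta'$ is the set of types in an optimal solution, the proof of Lemma 1 still gives $\mathrm{LP}\le\mathrm{OPT}$. Inequalities (2) and (3) hold for every choice of $\Theta'$.

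Put $K=\max\{\Delta,3\}$, and choose $\alpha$ by (4). Replace Step 1 of Figure 3 by buying $\lceil\alpha x_\theta\rceil\le(\alpha+1)x_\theta$ resources of each type. This costs at most $(\alpha+1)\,\mathrm{LP}$, and we still have $N\le\alpha n|\Theta|$. By (3), the bounds

$$
u_R(t)\le e^{5-\alpha}\le\rho,\qquad u_{R\setminus\{r\}}(t)\le e^{6-\alpha}
$$

now hold with certainty. We revisit the proof of Lemma 8.

The twins cost at most $3\rho(\alpha+1)\,\mathrm{LP}\le4\,\mathrm{LP}$ in expectation. Event (a) is impossible, so the guards for small targets cost at most $(2/n)\sum_tc_t\le2\,\mathrm{LP}$ in expectation. A big target has $q_t\ge1/2$, and hence $a_\theta(t)\le2\phi_\theta(t)$. Since $\sum_t\phi_\theta(t)\le\Delta$, inequality (2) gives $\sum_{t\in\mathcal T_{big}}c_t\le2\Delta\,\mathrm{LP}$. By (5), the guards for big targets cost at most $2\Delta e^{5-\alpha}\,\mathrm{LP}\le\mathrm{LP}$ in expectation.

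The expected total is at most $(\alpha+8)\,\mathrm{LP}$. As in Theorem 2, we repeat until the cost is at most $(\alpha+9)\,\mathrm{LP}$. □

## 4 Conclusion

Up to lower-order terms, buying resources to meet probabilistic coverage requirements is no harder to approximate than Set Cover. This holds deterministically in terms of the number of targets, and with a Las Vegas algorithm in terms of the capacity of one resource. For a bounded number of types, it also holds in terms of the schedule size.

Two questions remain. We do not know whether the $\ln\ln$ terms can be removed from the upper bounds. We also do not know how to derandomize Theorem 2, whose analysis relies on the home assignment being random.
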